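# Masking-based Mixup Finds Optimal Decision Boundaries at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Yun (2023) proved that, for two well-separated Gaussian classes, Mixup finds the Bayes optimal decision boundary while its masking-based variants can converge to a wrong one. They asked why masks nevertheless succeed on images and with neural networks. We show that the ranking reverses on image-like data, where noise correlations are local and a large separability $\kappa$ is spread over $d\gg\kappa$ pixels.

Every rotation-equivariant learner, including Mixup on any fully connected network, needs $\Omega(d)$ samples to improve on the nearest-centroid rule. In contrast, logistic regression with grid masks attains a fraction $n\kappa/(n\kappa+d)$ of the Bayes error exponent from $n\ll d$ samples. This matches, including the constant, the limit for learners that are told the covariance. Fully connected ReLU networks of any width and any depth at least three, fitted with masks, square loss and weight decay, come arbitrarily close to the Bayes exponent once $n\gg d/\kappa$. With masks, greater separability therefore *lowers* the sample complexity, and the gap to Mixup can be as large as $O(1)$ versus $\Omega(d)$.

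## 1 Introduction

Mixup (Zhang et al., 2018) trains on convex combinations of two examples. CutMix (Yun et al., 2019) and GridMix (Baek et al., 2021) instead copy some regions from one image and the remaining regions from another. Masks of this kind are a standard part of training vision models, and experiments suggest that they induce locality in architectures that lack it (Toledo and Martínez, 2026).

Oh and Yun (2023) compare these methods by asking how many samples logistic regression needs to locate the Bayes boundary between two Gaussians of separability $\kappa$. In fixed dimension, empirical risk minimization (ERM) needs exponentially many in $\kappa$, which they call the *curse of separability*, while $O(\kappa^2)$ suffice for Mixup. Masks distort the loss and can lead to a suboptimal boundary. They speculate that this distortion may be small or helpful on images, and they leave image-like data and neural networks as open directions.

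Several works address parts of this question. Park et al. (2022) expand the masked loss to second order and find a gradient penalty whose coefficients depend on the distance between pixels. Lin et al. (2024) treat masking in linear models as a data-dependent spectral regularizer. Oh and Yun (2024) prove that CutMix lets a two-layer convolutional network learn rare features that ERM misses. These works do not determine whether masks recover the optimal boundary under correlated noise, or how their sample complexity compares with the best possible.

In statistics, local correlations are exploited by explicitly banding or tapering the sample covariance (Bickel and Levina, 2004, 2008; Cai et al., 2010). We show that masks achieve the same effect implicitly, at no first-order statistical cost, and that the mechanism survives in deep networks.

### 1.1 Our Contributions

We measure a classifier by its *efficiency*, the fraction of the Bayes error exponent that it attains.

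- In Section 3, we prove two lower bounds. With $n=o(d)$ samples, no rotation-equivariant learner reliably beats the nearest-centroid rule, on any instance of our model (Theorem 3.1). No learner at all reliably exceeds efficiency $n\kappa/(n\kappa+d)$, even if it knows the covariance (Theorem 3.2).

- In Section 4, we show that unregularized logistic regression with grid masks attains exactly this limit (Theorem 4.1). The covariance is unknown and need not be stationary. A variant that masks only same-label pairs needs no assumption on how the signal is spread.

- In Section 5, we show that masks give deep fully connected ReLU networks near-optimal efficiency whenever $n\gg d/\kappa$ (Theorem 5.1). For the same network, loss and penalty, a constant number of samples can suffice with masks while Mixup needs $\Omega(d)$ (Corollary 5.3).

## 2 Problem Setting and Notation

**Data Generating Distribution.** The pixels form a set of $d$ points in $\mathbb Z^D$, with $D$ fixed. The training set $S=\{(x_i,y_i)\}_{i=1}^n$ consists of independent copies of
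$$y\sim\mathrm{Unif}\{\pm1\},\qquad x=y\mu+\xi,\qquad \xi\sim N(0,\Sigma),$$
with $\xi$ independent of $y$. We assume the following throughout.

**Assumption 2.1 (Local noise).** The absolute row sums of $\Sigma$ and $\Sigma^{-1}$ are at most a constant $C_0$. For a fixed function $\omega$ with $\omega(r)\to0$ as $r\to\infty$,
$$\max_a\sum_{a':\|a-a'\|_1>r}|\Sigma_{aa'}|\le\omega(r).$$

The eigenvalues of $\Sigma$ then lie in $[1/C_0,C_0]$. No rate of decay is required of $\omega$.

**Separability and Efficiency.** Let $\kappa=\mu^\top\Sigma^{-1}\mu$. The Bayes classifier is $\mathrm{sign}(\mu^\top\Sigma^{-1}x)$, and its error is $e^{-(1+o(1))\kappa/2}$. For $f:\mathbb R^d\to\mathbb R$, define
$$\mathrm{err}(f)=\mathbb P[yf(x)\le0],\qquad \mathrm{eff}(f)=-\frac2\kappa\log \mathrm{err}(f).$$
Let $\mathrm{sim}_\Sigma$ denote cosine similarity for the norm $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. The Gaussian tail estimate gives, uniformly in $w\neq0$ as $\kappa\to\infty$,
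$$\mathrm{eff}(x\mapsto w^\top x)=[\mathrm{sim}_\Sigma(w,\Sigma^{-1}\mu)]_+^2+o(1).\tag{1}$$
Efficiency thus extends the cosine criterion of Oh and Yun (2023) to nonlinear classifiers. All limits are taken along arbitrary sequences of problems with
$$d\to\infty,\qquad\kappa\to\infty,\qquad\kappa=o(d),\qquad n=o(d).\tag{2}$$
A learner with more samples can always discard some.

**Definition 2.2 (Grid masks).** Fix $\alpha>0$ and a side length $\ell$, and put $b=\ell^D$. Independently draw $i,j$ uniformly from $[n]$, a ratio $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, and a uniformly shifted grid of cubes of side $\ell$. The grid induces a partition $\mathcal P$ of the pixels into cells. For each $B\in\mathcal P$, independently draw $m_B\sim\mathrm{Bernoulli}(\lambda)$, and set
$$\tilde x=\sum_{B\in\mathcal P}\big(m_B(x_i)_B+(1-m_B)(x_j)_B\big),\qquad\tilde y=\lambda y_i+(1-\lambda)y_j .$$
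Here $v_B=P_Bv$ keeps the coordinates of $v$ in $B$ and sets the others to zero.

**Assumption 2.3 (Cell size).** $\ell\to\infty$ and $b^2=o(n)$.

**Assumption 2.4 (Diffuse signal).** $b\|\mu\|_\infty\to0$.

If $n\to\infty$ and $\|\mu\|_\infty\to0$, both assumptions hold for every $\ell$ that grows slowly enough.

**Comparison to the Setting of Oh and Yun (2023).** The data model is theirs after rescaling, and $\ell=1$ gives the masks used in their synthetic experiments. They fix $d$ and let $\kappa\to\infty$, so that single pixels become decisive. Here separability comes from many weakly informative pixels. They also draw one mask per pair. We average over masks, which is the objective of training with a fresh mask at each step.

**Notation.** $\hat{\mathbb E}$ averages over the randomness of Definition 2.2 given $S$, and $\hat{\mathbb E}_{yy'}$ also conditions on $(y_i,y_j)=(y,y')$. We write
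$$\delta=x_i-x_j,\qquad \rho=\lambda(1-\lambda),\qquad\bar\rho=\mathbb E\rho,\qquad \hat\mu=\frac1n\sum_iy_ix_i .$$
For any vector $h$,
$$h^\top\tilde x=\lambda h^\top x_i+(1-\lambda)h^\top x_j+Z_h,\qquad Z_h:=\sum_B(m_B-\lambda)h^\top\delta_B.\tag{3}$$
Positive constants $c,C$ depend only on $C_0$ and $\alpha$. "With high probability" means with probability tending to one.

## 3 Mixup Needs Linearly Many Samples

A randomized learner $S\mapsto f_S$ is *rotation-equivariant* if $x\mapsto f_{US}(Ux)$ has the same law as $f_S$ for every $S$ and every orthogonal $U$. This covers (stochastic) gradient descent on any network whose first layer is fully connected and initialized with i.i.d. centered Gaussians. The loss is arbitrary, and Mixup and weight decay are allowed.

The use of this symmetry for lower bounds goes back to Ng (2004) and Li et al. (2021). Our bound holds instance by instance and concerns the error exponent. Let
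$$\kappa_0=\|\mu\|^4/(\mu^\top\Sigma\mu).$$
By (1), the nearest-centroid rule $x\mapsto\mu^\top x$ has efficiency $\kappa_0/\kappa+o(1)$. We have $\kappa_0<\kappa$ unless $\mu$ is an eigenvector of $\Sigma$.

**Theorem 3.1.** *Fix $\epsilon>0$. For large $d$, every rotation-equivariant learner satisfies*
$$\mathrm{eff}(f_S)\le\kappa_0/\kappa+\epsilon$$
*with probability at least $2/5$. With high probability, the same bound holds simultaneously for all $f$ that depend on $x$ only through its projection onto $\mathrm{span}(x_1,\dots,x_n)$.*

The second statement covers every minimizer of an ERM or Mixup loss with weight decay on a fully connected network. Indeed, projecting the first-layer rows onto this span preserves the loss, and it lowers the penalty unless the rows already lie there.

*Proof Sketch.* We shift the two classes toward each other until their means differ only in a direction that the sample has not seen. An equivariant learner cannot tell the shifted classes apart. The shift changes probabilities by a factor of about $e^{-\kappa_0/2}$. See Appendix A.1. ∎

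The next theorem gives the benchmark for all learners. The same curve is classical for plug-in linear rules with known covariance (see Raudys and Young, 2004).

**Theorem 3.2.** *Let $d,\bar\kappa\to\infty$ and draw $\mu\sim N(0,(\bar\kappa/d)\Sigma)$, so that $\kappa/\bar\kappa\to1$ in probability. Fix $\epsilon>0$. For large $d$, every learner, even one that knows $\Sigma$ and $\bar\kappa$, satisfies*
$$\mathrm{eff}(f_S)\le\frac{n\bar\kappa}{n\bar\kappa+d}+\epsilon$$
*with probability at least $2/5$.*

The proof is in Appendix A.2. The two sample sizes, $d$ and $d/\kappa$, differ by a factor of $\kappa$. We now show that masks gain this entire factor.

## 4 Masking-based Mixup Attains the Information-Theoretic Limit

Let $\psi=\log\cosh$. Up to an additive constant, the logistic loss at logit $2z$ with soft label $(1+\tilde y)/2$ equals $\psi(z)-\tilde yz$. The masked logistic loss is therefore
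$$\mathcal L^{\rm mask}_S(w)=\hat{\mathbb E}\big[\psi(w^\top\tilde x)-\tilde y\,w^\top\tilde x\big].$$
We also consider a hybrid loss $\mathcal L_S^{\rm hyb}$. It is defined in the same way, except that $\tilde x=\lambda x_i+(1-\lambda)x_j$ when $y_i\ne y_j$. Both losses are smooth and convex.

**Theorem 4.1.** *Suppose that Assumption 2.3 holds and $n/\log^2d\to\infty$. Consider either $\mathcal L_S^{\rm mask}$ under Assumption 2.4, or $\mathcal L_S^{\rm hyb}$ without that assumption. With high probability the loss has a minimizer, and every minimizer $\hat w$ satisfies*
$$\mathrm{sim}_\Sigma(\hat w,\Sigma^{-1}\hat\mu)=1-o_P(1),\qquad \mathrm{eff}(x\mapsto\hat w^\top x)=\frac{n\kappa}{n\kappa+d}+o_P(1).$$

The minimizer behaves as if it had been given the true $\Sigma$, although the sample covariance has rank $o(d)$. Efficiency $1-\epsilon$ is reached at
$$n=(1+o(1))\,\frac{1-\epsilon}{\epsilon}\cdot\frac d\kappa ,$$
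provided that $d/\kappa\gg\log^2d$. By Theorem 3.2, the constant cannot be improved. At this sample size, the random $\mu$ of that theorem has $\|\mu\|_\infty=O_P(\sqrt{\log d/n})$. It therefore satisfies Assumption 2.4 in probability when $b\le n^{1/4}$, so the two results apply to the same instances.

*Proof Sketch.* By (3), the masked loss is the Mixup loss plus a nonnegative Jensen gap, a decomposition familiar from dropout (Wager et al., 2013). The Mixup loss depends only on the $n$ training scores and essentially fixes them. The Jensen gap is asymptotically a multiple of $\|w\|_\Sigma^2$. Hence $\hat w$ is close to the interpolant of least $\Sigma$-norm, whose direction approaches $\Sigma^{-1}\hat\mu$. See Appendix B. ∎

**Masks Taper the Covariance.** Two pixels contribute jointly to the variance of $Z_w$ only if they share a cell. Therefore
$$\hat{\mathbb E}Z_w^2=\bar\rho\,w^\top\big(T\odot\hat{\mathbb E}\delta\delta^\top\big)w,\qquad T_{aa'}=\prod_{k=1}^D\Big[1-\frac{|a_k-a_k'|}{\ell}\Big]_+ ,$$
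where $\odot$ is the entrywise product. This is a tapered covariance estimator with bandwidth $\ell$.

Opposite-label pairs also contribute a multiple of $T\odot\mu\mu^\top$, which reflects the distortion found by Oh and Yun (2023). This term dominates when $d$ is fixed and $\kappa\to\infty$. Its norm is at most $\max_B\|\mu_B\|^2$, so it vanishes for diffuse signals. The hybrid loss never produces it.

## 5 Masks Let Fully Connected Networks Find the Optimal Boundary

Consider a ReLU network of fixed depth $L\ge3$,
$$f_\theta(x)=W_L\big[\cdots[W_1x+c_1]_+\cdots\big]_++c_L .$$
The hidden widths are at least three and may grow arbitrarily fast with $d$. We use the square loss with weight decay:
$$J(\theta)=\hat{\mathbb E}\big(f_\theta(\tilde x)-\tilde y\big)^2+\frac{\gamma\,\kappa^{1/L-1}}{L}\sum_{l=1}^L\|W_l\|_F^2 .$$
We call $\theta$ a *near-minimizer* if $J(\theta)\le\inf J+\kappa^{-2}$.

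**Theorem 5.1.** *Suppose that Assumptions 2.3 and 2.4 hold and $n\kappa/d\to\infty$. Fix $\gamma\in(0,1]$. With high probability, every near-minimizer satisfies*
$$\mathrm{eff}(f_\theta)\ge1-C\gamma^{1/4}.$$

There are two difficulties. With $n\ll d$, a network could try to use a different gradient for each training pair. Also, its error exponent is decided by exponentially rare inputs. The following lemma handles the first difficulty, and weight decay then handles the second. Put $u=\Sigma^{-1}\mu/\sqrt\kappa$, so that $\|u\|_\Sigma=1$.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, fix $K_0$. Let $F(x)=\Psi(Wx)$, where $\|W\|_F=1$ and $\Psi$ is $K$-Lipschitz with $K\le K_0$. Suppose that $e=F(\tilde x)-\sqrt\kappa\,\tilde y$ satisfies $\hat{\mathbb E}e^2\le K_0$. Then there is $g\in\mathbb R^d$ such that*

1. *$|g^\top v|\le K\|Wv\|$ for all $v$;*
2. *$\hat{\mathbb E}_{+-}[eZ_h]=2\bar\rho\,g^\top\Sigma h+o_P(1)$ for $h\in\{u,\Sigma^{-1}u\}$;*
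3. *$g^\top\Sigma u=1+o_P(1)$.*

*The error terms are uniform over $\Psi$ and $W$.*

The vector $g$ is an averaged gradient of a smoothed version of $F$. Item 2 is a form of Stein's identity for masks, in which the *population* covariance appears.

*Proof Sketch of Theorem 5.1.* Items 2 and 3 show that no network of bounded norm has asymptotically smaller loss on opposite-label pairs than the linear Bayes rule. A clipped version of that rule attains this value and has negligible loss on same-label pairs. Comparing penalties bounds the norm of a near-minimizer, and item 2 with $h=\Sigma^{-1}u$ shows that almost all of this norm is spent on the direction $u$. The first layer is thus nearly of rank one, which controls the network far from the data. See Appendix C. ∎

Theorem 5.1 does not require $n$ to grow at any particular rate with $d$. This gives a dimension-free separation.

**Corollary 5.3.** *For every $\epsilon\in(0,1)$ and $L\ge3$ there are constants $n_0,\ell,\gamma,\eta>0$ and, for each large even $d$, a distribution with the following properties.*

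1. *With $n_0$ samples and grid masks, with probability at least $0.99$, every near-minimizer of $J$ has efficiency at least $1-\epsilon$.*
2. *With at most $\eta d$ samples, every rotation-equivariant learner has efficiency at most $\epsilon$ with probability at least $2/5$.*
3. *With at most $\eta d$ samples and Mixup in place of masks, with probability at least $0.99$, every minimizer of $J$ has efficiency at most $\epsilon$.*

## 6 Conclusion

For Gaussian images with local noise and diffuse signal, masks reduce the sample complexity of finding the optimal boundary from $\Omega(d)$ to the optimal order $d/\kappa$. For logistic regression, even the constant is optimal. This confirms, in the model of Oh and Yun (2023), their speculation that masking can be beneficial on image-like data.

Our network theorem concerns near-global minimizers of the square loss and does not show that gradient descent finds them. Single-box masks, saliency-guided masks and nonlinear Bayes boundaries are also outside its scope.

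## A Proofs for Section 3

For $h\in\mathbb R^d$, put $r=\mu-h$ and define
$$Q_\pm=N(\pm r,\Sigma),\qquad \mathcal E(f)=Q_+[f\le0]+Q_-[f\ge0].$$

**Lemma A.1.** *If $\mathcal E(f)\ge1/4$, then $\mathrm{err}(f)\ge\frac1{32}\exp(-k^2/2-4k)$, where $k=\|h\|_{\Sigma^{-1}}$.*

*Proof.* One of the two terms is at least $1/8$, say $Q_+[f\le0]$. The density of $N(\mu,\Sigma)$ with respect to $Q_+$ is $\exp(k\mathsf N-k^2/2)$, where $\mathsf N$ is standard normal under $Q_+$. The event $\{f\le0,\ \mathsf N\ge-4\}$ has $Q_+$-probability at least $1/16$, and the positive class has probability $1/2$. ∎

Since $\mathcal E\le2$, we also have
$$\mathbb E\,\mathcal E(f_S)\ge1-o(1)\quad\Longrightarrow\quad\mathbb P[\mathcal E(f_S)\ge1/4]\ge3/7-o(1).\tag{4}$$

### A.1 Proof of Theorem 3.1

**Step 1: Choice of the Shift.** Let $V=\mathrm{span}(\mu,x_1,\dots,x_n)$, and put
$$h_0=\frac{\|\mu\|^2}{\mu^\top\Sigma\mu}\Sigma\mu,\qquad r_0=\mu-h_0 .$$
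Then $r_0\perp\mu$, $\|r_0\|\le C\sqrt\kappa$ and $\|h_0\|^2_{\Sigma^{-1}}=\kappa_0$. Take $h=h_0+P_Vr_0$, so that $r=P_{V^\perp}r_0$.

Let $\Xi$ be the matrix with rows $\xi_i^\top$. The space $V$ is the orthogonal sum of $\mathbb R\mu$ and the row space of $\Xi P_{\mu^\perp}$. Lemma D.1 therefore gives, with high probability,
$$\|P_Vr_0\|\le C\|\Xi r_0\|/\sqrt d=O_P\big(\sqrt{\kappa n/d}\big).$$
Hence $\|h\|_{\Sigma^{-1}}^2=\kappa_0+o_P(\kappa)$.

The projection $P_Vx$ has the same law under $Q_+$ and $Q_-$. Every function of $P_Vx$ thus has $\mathcal E\ge1$, and Lemma A.1 proves the second statement of the theorem.

**Step 2: Reduction by Symmetry.** Condition on $S$, and apply equivariance to the orthogonal maps that fix $V$ pointwise. It follows that $\mathbb P[f_S(x)\le0\mid S]$ depends on $x$ only through
$$\Pi(x)=\big(P_Vx,\ \|P_{V^\perp}x\|^2\big).$$
Consequently, for a fresh $\xi\sim N(0,\Sigma)$,
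$$\mathbb E[\mathcal E(f_S)\mid S]\ge1-\mathrm{TV}\big(\Pi(\xi+r),\Pi(\xi-r)\big).$$

**Step 3: The Total Variation Distance Vanishes.** Let $V'=V+\mathbb Rr$ and condition also on $P_{V'}\xi$. The remaining component $z=P_{V'^\perp}\xi$ then has law $N(m,\Sigma')$ in dimension $k\ge d-n-2$. The eigenvalues of $\Sigma'$ lie in $[1/C_0,C_0]$, because $\Sigma'^{-1}$ is a compression of $\Sigma^{-1}$. Also, $\mathbb E\|m\|^2\le\operatorname{Tr}\Sigma\le Cd$.

The two conditional laws of $\Pi$ differ by a shift of $Y=\|z\|^2$ by $4r^\top\xi$. Let $\varphi$ be smooth with bounded derivative and $|\varphi|\le1$. Gaussian integration by parts against the vector field $z/(2\|z\|^2)$ gives
$$\mathbb E\varphi'(Y)=\mathbb E\Big[\varphi(Y)\,\frac{z^\top\Sigma'^{-1}(z-m)-k+2}{2\|z\|^2}\Big].$$
The numerator has second moment $2k+4+m^\top\Sigma'^{-1}m$. A centered Gaussian gives a centered ball at least as much mass as any translate of that ball (Anderson's inequality). Therefore $\mathbb E\|z\|^{-4}\le\mathbb E\|z-m\|^{-4}\le C/k^2$, and
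$$|\mathbb E\varphi'(Y)|\le C\sqrt{k+\|m\|^2}\,/k .$$
Integrating over translates of $\varphi$ bounds the conditional total variation distance by $C|r^\top\xi|\sqrt{k+\|m\|^2}/k$. By Cauchy–Schwarz, the expectation of this bound is at most $C\sqrt{\kappa/d}=o(1)$. Now (4) and Lemma A.1 finish the proof. ∎

### A.2 Proof of Theorem 3.2

Let $\tau=n\bar\kappa/d$, and take $h=\frac\tau{1+\tau}\hat\mu$, the posterior mean of $\mu$. Then $r=\mu-h$ is a centered Gaussian vector independent of $S$ and of the learner's randomness. The averages of $Q_+$ and $Q_-$ over $r$ coincide, so $\mathbb E\,\mathcal E(f_S)\ge1$.

Marginally, $\hat\mu\sim N(0,(\bar\kappa/d+1/n)\Sigma)$. Hence $\|h\|^2_{\Sigma^{-1}}=(1+o_P(1))\bar\kappa\tau/(1+\tau)$. Apply (4) and Lemma A.1. ∎

## B Proof for Section 4

In the rest of the paper, we work on the high-probability event that each class has at least $n/3$ samples. We write $\mathbb E_m$ for expectation over the mask bits alone. Their independence gives
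$$\mathbb E_mZ_h=0,\qquad\mathbb E_m[Z_hZ_{h'}]=\rho\sum_B(h^\top\delta_B)(h'^\top\delta_B),\qquad \mathbb E_mZ_h^4\le\Big(\sum_B(h^\top\delta_B)^2\Big)^2.\tag{5}$$

We now prove Theorem 4.1. Let $X$ have rows $x_i^\top$. For $s\in\mathbb R^n$, put $t=\lambda s_i+(1-\lambda)s_j$. By (3), taking $s=Xw$, the loss is
$$\mathcal L(w)=M(Xw)+R(w),$$
where
$$M(s)=\hat{\mathbb E}[\psi(t)-\tilde yt],\qquad R(w)=\hat{\mathbb E}\big[\chi\cdot(\psi(t+Z_w)-\psi(t))\big].$$
Here $\chi=1$ for $\mathcal L_S^{\rm mask}$, and $\chi=\mathbf 1_{y_i=y_j}$ for $\mathcal L_S^{\rm hyb}$. Jensen's inequality gives $R\ge0$.

**Step 1: The Minimizer of $M$.** The function $M$ is convex and invariant under permutations within each class. It therefore suffices to minimize over $s_i=\beta y_i+\beta'$. On these vectors,
$$M=\hat{\mathbb E}\big[\psi(\beta\tilde y+\beta')-\tilde y(\beta\tilde y+\beta')\big],$$
which is a smooth function of $(\beta,\beta')$ and $\bar y=\frac1n\sum_iy_i$.

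At $\bar y=0$, this function has a positive definite Hessian in $(\beta,\beta')$. It is coercive, since $\psi(z)-\tilde yz\ge(1-|\tilde y|)|z|-\log2$. It is even in $\beta'$, and its $\beta$-derivative at the origin is $-\hat{\mathbb E}\tilde y^2<0$. Its minimizer is therefore $(\beta_0,0)$ with $\beta_0>0$.

Since $\bar y=O_P(n^{-1/2})$, the implicit function theorem and convexity give a global minimizer $s^*$ of $M$ with
$$s_i^*=\beta y_i+\beta',\qquad\beta=\beta_0+o_P(1),\qquad\beta'=O_P(n^{-1/2}).$$

Let $t^*=\beta\tilde y+\beta'$, which is bounded with high probability. Using $\nabla M(s^*)=0$, we have
$$M(s)-M(s^*)=\hat{\mathbb E}\big[\psi(t)-\psi(t^*)-\psi'(t^*)(t-t^*)\big]\ge c\,\hat{\mathbb E}\Big[\sqrt{1+(t-t^*)^2}-1\Big].$$
The map $(v,v')\mapsto\mathbb E|\lambda v+(1-\lambda)v'|$ is a norm on $\mathbb R^2$. Together with Jensen's inequality, this shows that whenever $M(s)-M(s^*)\le1$,
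$$\frac1n\sum_i|s_i-s_i^*|\le C\,\hat{\mathbb E}|t-t^*|\le C\sqrt{M(s)-M(s^*)}.\tag{6}$$

**Step 2: Expansion of $R$.** For same-label pairs, $\delta=\xi_i-\xi_j$. For opposite-label pairs, $\delta_B$ has the additional term $\pm2\mu_B$. Such pairs enter $R$ only for $\mathcal L_S^{\rm mask}$, where Assumption 2.4 gives $\max_B\|\mu_B\|\to0$.

Since $(b+\log d)^2=o(n)$, Lemmas D.2 and D.3 give the following, uniformly in $w$, for each label pair with $\chi=1$:
$$\hat{\mathbb E}_{yy'}\sum_B(w^\top\delta_B)^2=(2+o_P(1))\|w\|_\Sigma^2,\qquad\hat{\mathbb E}_{yy'}Z_w^4\le C\|w\|^4.$$
The second bound uses (5) and Minkowski's inequality for each partition.

We have $0\le\psi''\le1$ and $|\psi'''|\le1$, so $|\psi''(t)-\psi''(t^*)|\le|t-t^*|^{1/2}$. Moreover, $t^*$ depends only on $(\lambda,y_i,y_j)$. Taylor's theorem, (5) and Cauchy–Schwarz now give, uniformly in $w$,
$$\big|R(w)-A\|w\|_\Sigma^2\big|\le\Big(o_P(1)+C\big(\hat{\mathbb E}|t-t^*|\big)^{1/2}+C\|w\|\Big)\|w\|_\Sigma^2,\tag{7}$$
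where $A=\hat{\mathbb E}[\chi\rho\,\psi''(t^*)]\in[c,1]$.

**Step 3: An Interpolant of Nearly Least Norm.** The vectors $z_i=y_i\Sigma^{-1/2}x_i$ are i.i.d. $N(\Sigma^{-1/2}\mu,I)$ and independent of the labels. Their mean $\bar z=\Sigma^{-1/2}\hat\mu$ satisfies
$$\bar z^\top\Sigma^{-1/2}\mu=(1+o_P(1))\kappa,\qquad\|\bar z\|^2=(1+o_P(1))(\kappa+d/n).\tag{8}$$
Let the columns of $H\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Then $\Gamma=H^\top(z_1,\dots,z_n)^\top$ is a standard Gaussian matrix independent of $\bar z$. With $v=\Sigma^{1/2}w$, the equation $Xw=s^*$ is equivalent to
$$\bar z^\top v=\bar\beta:=\beta+\beta'\bar y,\qquad\Gamma v=\beta'H^\top(y_1,\dots,y_n)^\top .$$

We look for a solution $v=\bar\beta\bar z/\|\bar z\|^2+v'$ with $v'\perp\bar z$. By fact (G1) in Appendix D, with high probability the restriction of $\Gamma$ to $\bar z^\perp$ is onto and has singular values at least $\sqrt d/2$. Also, $\|\Gamma\bar z\|^2=O_P(n)\|\bar z\|^2$ and $n\beta'^2=O_P(1)$. There is therefore a solution with
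$$\|v'\|^2\|\bar z\|^2=O_P\Big(\frac{\|\bar z\|^2+n}{d}\Big)=o_P(1).$$
The corresponding $w^\circ$ satisfies $Xw^\circ=s^*$ and
$$\|w^\circ\|_\Sigma=(1+o_P(1))\,\bar\beta/\|\bar z\|=o_P(1).$$

**Step 4: Location of the Minimizers.** Consider the closed convex set $\mathcal C=\{w:\mathcal L(w)\le\mathcal L(w^\circ)\}$. On $\mathcal C$,
$$\big(M(Xw)-M(s^*)\big)+R(w)\le R(w^\circ)=(A+o_P(1))\|w^\circ\|_\Sigma^2,$$
and both terms on the left are nonnegative. By (6), uniformly on $\mathcal C$, we have $\hat{\mathbb E}|t-t^*|=o_P(1)$ and $\hat\mu^\top w=\bar\beta+o_P(1)$.

By (7), every $w\in\mathcal C$ with $\|w\|_\Sigma\le2\|w^\circ\|_\Sigma$ satisfies
$$\|w\|_\Sigma\le(1+o_P(1))\|w^\circ\|_\Sigma .$$
Since $\mathcal C$ is convex and contains $w^\circ$, this bound holds on all of $\mathcal C$. So $\mathcal C$ is compact and a minimizer exists. Every minimizer satisfies
$$\mathrm{sim}_\Sigma(\hat w,\Sigma^{-1}\hat\mu)=\frac{\hat\mu^\top\hat w}{\|\bar z\|\,\|\hat w\|_\Sigma}\ge1-o_P(1).$$
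Equations (8) and (1) give the stated efficiency. ∎

## C Proofs for Section 5

Put $\Lambda=1+(\log d)/n$. Since $n\kappa\ge d$ eventually, either $\Lambda\le2$ or $\kappa\ge d/\log d$. In both cases $\Lambda=\kappa^{o(1)}$. By Lemmas D.1 and D.3, with high probability, every matrix $W$ with $d$ columns and every label pair satisfy
$$\hat{\mathbb E}_{yy'}\sum_B\|W\delta_B\|^2\le C\Lambda\|W\|_F^2,\qquad\hat{\mathbb E}_{yy'}\big[\|W\xi_i\|^2+\|W\xi_j\|^2\big]\le C\frac dn\|W\|_F^2.\tag{9}$$

### C.1 Proof of Lemma 5.2

**Step 1: Smoothing.** Let $\vartheta=\kappa^{-1/8}$, take $\Psi_\vartheta$ from Lemma D.5, and define
$$G(x)=\Psi_\vartheta(Wx),\qquad g=\bar\rho^{-1}\,\hat{\mathbb E}_{+-}[\rho\,\nabla G(\tilde x)].$$
Then $|G-F|\le K^2\vartheta$. Also, $|\nabla G(x)^\top v|\le K\|Wv\|$ for all $x$ and $v$, which proves item 1.

Let $\Delta_B$ be the value of $G(\tilde x)$ at $m_B=1$ minus its value at $m_B=0$. The two inputs differ by $\delta_B$, and one of them is $\tilde x$. With $a_B=\|W\delta_B\|$, it follows that
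$$|\Delta_B-\nabla G(\tilde x)^\top\delta_B|\le\min\Big\{2Ka_B,\frac{a_B^2}{2\vartheta}\Big\}\le\sqrt{K/\vartheta}\;a_B^{3/2}.\tag{10}$$
Since the mask bits are independent Bernoulli variables,
$$\mathbb E_m[(m_B-\lambda)G(\tilde x)]=\rho\,\mathbb E_m\Delta_B,\qquad\frac{\partial}{\partial\lambda}\mathbb E_mG(\tilde x)=\sum_B\mathbb E_m\Delta_B.\tag{11}$$
The second identity is the Margulis–Russo formula.

**Step 2: Proof of Item 2.** We have $\mathbb E_m[\tilde yZ_h]=0$, and $\hat{\mathbb E}_{+-}Z_h^2=O_P(1)$ by Lemma D.4. So (11) gives
$$\hat{\mathbb E}_{+-}[eZ_h]=\hat{\mathbb E}_{+-}\Big[\rho\sum_B(h^\top\delta_B)\Delta_B\Big]+O_P(\vartheta).$$
Replace $\Delta_B$ by $\nabla G(\tilde x)^\top\delta_B$. By (10), Hölder's inequality, Lemma D.4 and (9), the error is at most
$$\sqrt{K/\vartheta}\,\Big(\hat{\mathbb E}_{+-}\sum_B(h^\top\delta_B)^4\Big)^{1/4}\Big(\hat{\mathbb E}_{+-}\sum_Ba_B^2\Big)^{3/4}=O_P\big(\kappa^{-3/16}\Lambda^{3/4}\big)=o_P(1).$$
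The resulting expression is $\hat{\mathbb E}_{+-}[\rho\,\nabla G(\tilde x)^\top(2\Sigma h+r_h)]$, with $r_h$ as in Lemma D.4. Since $\|W\|_F=1$, the contribution of $r_h$ is at most
$$K\,\hat{\mathbb E}_{+-}\|Wr_h\|\le K\big\|\hat{\mathbb E}_{+-}r_hr_h^\top\big\|^{1/2}=o_P(1).$$
This proves item 2.

**Step 3: Proof of Item 3.** Define
$$H(\lambda)=\hat{\mathbb E}_{+-}[G(\tilde x)\mid\lambda]-\sqrt\kappa\,(2\lambda-1).$$
This is a polynomial in $\lambda$, and $\mathbb EH(\lambda)^2=O(1)$ because $\hat{\mathbb E}e^2\le K_0$.

Let $\pi$ be the Beta density. The function $\rho\pi$ vanishes at $0$ and $1$ and has derivative $\alpha(1-2\lambda)\pi$. Integration by parts gives $\mathbb E[\rho H'(\lambda)]=O(1)$. By (11),
$$\hat{\mathbb E}_{+-}\Big[\rho\sum_B\Delta_B\Big]=2\bar\rho\sqrt\kappa+O(1).$$
On the other hand, $\sum_B\delta_B=2\mu+\xi_i-\xi_j$. By (9) and the quadratic bound in (10), the left side equals
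$$2\bar\rho\,g^\top\mu+O\big(\Lambda/\vartheta+\sqrt{d/n}\big)=2\bar\rho\,g^\top\mu+o(\sqrt\kappa).$$
Since $\mu=\sqrt\kappa\,\Sigma u$, item 3 follows. Every error bound depends on $(\Psi,W)$ only through $K_0$. ∎

### C.2 Proof of Theorem 5.1

For a network $\theta$, put
$$F=\sqrt\kappa f_\theta,\qquad e=F(\tilde x)-\sqrt\kappa\,\tilde y,\qquad K=\sqrt\kappa\prod_l\|W_l\|_F .$$
The AM–GM inequality gives
$$\kappa J(\theta)\ge\hat{\mathbb E}e^2+\gamma K^{2/L}.$$
When $K>0$, equality can be reached without changing $f_\theta$, by rescaling weights and biases. This balancing argument is standard; see, for example, Timor et al. (2023). Let $p\ge4/9$ be the fraction of pairs $(i,j)$ with opposite labels. The label pairs $(+,-)$ and $(-,+)$ give the same law of $(\tilde x,\tilde y)$.

**Step 1: A Comparison Network.** By Lemma D.1, there is $u'\perp\mu$ with $\Xi u'=-\Xi u$ and $\|u'\|^2=O_P(n/d)$. Then $u^\circ=u+u'$ satisfies $u^{\circ\top}x_i=\sqrt\kappa\,y_i$ for all $i$. By (3),
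$$t:=u^{\circ\top}\tilde x/\sqrt\kappa=\tilde y+Z_{u^\circ}/\sqrt\kappa.$$
By (9), $\hat{\mathbb E}Z_{u'}^2=O_P(\Lambda n/d)=o_P(1)$. Lemma D.4 then gives $\hat{\mathbb E}_{+-}Z_{u^\circ}^2=2\bar\rho+o_P(1)$.

Set
$$A=\kappa^{\min(\alpha,1)/16},\qquad a_1=A/\sqrt\kappa,\qquad a_2=A^2/\sqrt\kappa,\qquad s=1/(A-1),$$
and define
$$\phi(t)=1-\Big[2-(1+s)[t+1-a_1]_++s[t+1-a_2]_+-s[t-1+a_2]_+\Big]_+ .$$
This function equals $t$ for $|t|\le1-a_2$ and equals $\mathrm{sign}(t)$ for $|t|\ge1-a_1$. In between, it has slope $1+s$.

The map $x\mapsto\phi(u^{\circ\top}x/\sqrt\kappa)$ is a network with three neurons in its first hidden layer and one in each later hidden layer. Splitting each of the coefficients $1+s,s,s$ evenly between the first two layers gives $K=(1+3s)\|u^\circ\|=\|u\|+o_P(1)$. We now bound the loss of this network.

For opposite-label pairs, comparing $\phi$ with clipping to $[-1,1]$ gives
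$$|e|\le|Z_{u^\circ}|+A\,\mathbf 1_{|t|>1-a_2}.$$
Since $a_2\le\kappa^{-1/4}$, the event $|t|>1-a_2$ requires $|\tilde y|>1-2\kappa^{-1/4}$ or $|Z_{u^\circ}|>\kappa^{1/4}$. Its probability is thus $O_P(\kappa^{-\alpha/4}+\kappa^{-1/2})=o_P(A^{-2})$. Hence $\hat{\mathbb E}_{+-}e^2\le2\bar\rho+o_P(1)$.

For same-label pairs,
$$|e|\le2\big[|Z_{u^\circ}|-A\big]_+\le2Z_u^2/A+2|Z_{u'}|.$$
By (5) and Minkowski's inequality, $\mathbb E\hat{\mathbb E}Z_u^4\le C$. These pairs therefore contribute $o_P(1)$.

It follows that every near-minimizer satisfies
$$\hat{\mathbb E}e^2+\gamma K^{2/L}\le2p\bar\rho+\gamma\|u\|^{2/L}+o_P(1).\tag{12}$$

**Step 2: Bounds on the Norm and the Residual.** Fix a near-minimizer. By (12), with high probability $K$ and $\hat{\mathbb E}e^2$ are bounded by a constant depending on $\gamma$ and $L$. Also $K>0$, since a constant function has $\hat{\mathbb E}e^2\ge c\kappa$. So Lemma 5.2 applies with $W=W_1/\|W_1\|_F$.

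Items 2 and 3 give $\hat{\mathbb E}_{+-}[eZ_u]=2\bar\rho+o_P(1)$. Lemma D.4 gives $\hat{\mathbb E}_{+-}Z_u^2=2\bar\rho+o_P(1)$. Therefore
$$\hat{\mathbb E}_{+-}e^2=2\bar\rho+\hat{\mathbb E}_{+-}(e-Z_u)^2+o_P(1).$$
Substituting into (12) and using $\hat{\mathbb E}e^2\ge p\,\hat{\mathbb E}_{+-}e^2$, we obtain, with high probability,
$$K\le\|u\|+o_P(1),\qquad\hat{\mathbb E}_{+-}(e-Z_u)^2\le C\gamma.\tag{13}$$

**Step 3: The First Layer Is Nearly of Rank One.** Take $h=\Sigma^{-1}u$. Item 2, (13), Cauchy–Schwarz and Lemma D.4 give
$$2\bar\rho\,g^\top u\ge\hat{\mathbb E}_{+-}[Z_uZ_h]-C\sqrt\gamma-o_P(1)=2\bar\rho\|u\|^2-C\sqrt\gamma-o_P(1).$$
Let $\hat u=u/\|u\|$. Since $\gamma$ is fixed, item 1 yields $K\|W\hat u\|\ge\|u\|-C\sqrt\gamma$ with high probability. For $W_\perp=W(I-\hat u\hat u^\top)$, it follows from (13) that
$$K^2\|W_\perp\|_F^2=K^2-K^2\|W\hat u\|^2\le C\sqrt\gamma.$$
Using $\|\hat u\|_\Sigma=1/\|u\|$, we conclude that
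$$K\|W\Sigma^{1/2}\|\le K\|\hat u\|_\Sigma+CK\|W_\perp\|_F\le1+C\gamma^{1/4}.\tag{14}$$

**Step 4: The Test Error.** For pairs with both labels equal to $y$,
$$|F(y\mu)-y\sqrt\kappa|\le|e|+K\|W(\tilde x-y\mu)\|.$$
By (3), (5) and (9), $\hat{\mathbb E}_{yy}\|W(\tilde x-y\mu)\|^2\le C(d/n+\Lambda)=o(\kappa)$. Averaging gives $yF(y\mu)=(1+o_P(1))\sqrt\kappa$ for both labels.

A fresh point $y\mu+\xi$ can therefore be misclassified only if $K\|W\xi\|\ge(1-o_P(1))\sqrt\kappa$. The mean of $K\|W\xi\|$ is at most $C$. Fact (G2) and (14) give
$$\mathrm{err}(f_\theta)\le\exp\Big(-\frac{(1-o_P(1))\,\kappa}{2(1+C\gamma^{1/4})^2}\Big),$$
which proves the theorem. ∎

### C.3 Proof of Corollary 5.3

Take $D=1$ and pixels $1,\dots,d$. Let $\Sigma$ be block diagonal, with $2\times2$ blocks that have unit diagonal and off-diagonal entry $\sqrt{1-\epsilon/2}$. For an integer $k$, let $\mu=k^{-2}(1,0,1,0,\dots)$. Then
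$$\kappa=\frac{d}{\epsilon k^4},\qquad \frac{\kappa_0}{\kappa}=\frac\epsilon2 .$$
Fix $\gamma\in(0,1]$ with $C\gamma^{1/4}\le\epsilon$, where $C$ is the constant of Theorem 5.1.

Consider any sequence with $k\to\infty$ and $d\ge k^6$. Theorem 5.1 applies along it with $\ell=k$ and $n=k^5$. Theorem 3.1 applies along it, with tolerance $\epsilon/2$, for any $n\le d/k$ and any choice of learners.

Hence, for all sufficiently large $k$, the three assertions hold for every even $d\ge k^6$. Otherwise, a sequence of counterexamples would contradict one of the two theorems. Fix such a $k$ and set $n_0=k^5$, $\ell=k$ and $\eta=1/k$. ∎

## D Technical Lemmas

We use three standard facts (Davidson and Szarek, 2001; Vershynin, 2018). Let $\mathbf G$ be an $N\times k$ standard Gaussian matrix with $N\ge k$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $\mathbf G$ lie within $\sqrt k+t$ of $\sqrt N$.
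- **(G2)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(G3)** By Chevet's inequality, $\mathbb E\sup_{\|v\|=1}\|\mathbf Gv\|_4\le C(\sqrt k+N^{1/4})$.

**Lemma D.1.** *With high probability, $\|\Xi\|\le C\sqrt d$, and the $n$ singular values of $\Xi P_{\mu^\perp}$ are at least $c\sqrt d$. For deterministic $h$, we have $\|\Xi h\|=O_P(\sqrt n\|h\|)$.*

*Proof.* Both $\Xi$ and its restriction to $\mu^\perp$ are standard Gaussian matrices multiplied by matrices with singular values in $[C_0^{-1/2},C_0^{1/2}]$. Apply (G1) with $n=o(d)$. The last claim follows from $\mathbb E\|\Xi h\|^2=n\|h\|_\Sigma^2$. ∎

**Lemma D.2.** *Let $\Sigma_{\mathcal P}=\sum_{B\in\mathcal P}P_B\Sigma P_B$. As $\ell\to\infty$,*
$$\sup_{\|h\|\le1}\mathbb E_{\mathcal P}\|(\Sigma-\Sigma_{\mathcal P})h\|^2\to0 .$$

*Proof.* Cauchy–Schwarz in each row gives
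$$\|(\Sigma-\Sigma_{\mathcal P})h\|^2\le C_0\sum_{a,a'}|\Sigma_{aa'}|\,h_{a'}^2\,\mathbf 1_{\{\mathcal P\text{ separates }a,a'\}}.$$
The grid separates $a$ and $a'$ with probability at most $\|a-a'\|_1/\ell$. Splitting the sum at distance $\sqrt\ell$ bounds its expectation by $C_0\big(C_0\ell^{-1/2}+\omega(\sqrt\ell)\big)\|h\|^2$. ∎

**Lemma D.3.** *Suppose that Assumption 2.3 holds. Let $q=b+\log d$ and $\zeta=\xi_i-\xi_j$. With high probability, for every label pair and every unit vector $v$ supported on a cell of some shifted grid,*
$$\big|\hat{\mathbb E}_{yy'}(v^\top\zeta)^2-2\|v\|_\Sigma^2\big|\le C\Big(\sqrt{\frac qn}+\frac qn\Big),\qquad\hat{\mathbb E}_{yy'}(v^\top\zeta)^4\le C\Big(1+\frac{q^2}n\Big).$$

*Proof.* Fix a cell $B$ and a class, and consider the vectors $(\xi_i)_B$ from that class. Apply (G1)–(G3) with $t=2\sqrt q$. Except with probability $Ce^{-2q}$, the following hold:

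- their second-moment matrix is within $C(\sqrt{q/n}+q/n)$ of $P_B\Sigma P_B$;
- their mean has norm at most $C\sqrt{q/n}$;
- $\sum_i(v^\top\xi_i)^4\le C(n+q^2)$ for every unit $v$ supported on $B$.

There are at most $bd\le e^q$ cells. Take a union bound, then expand $(v^\top\zeta)^2$ and use $(v^\top\zeta)^4\le8(v^\top\xi_i)^4+8(v^\top\xi_j)^4$. ∎

**Lemma D.4.** *Suppose that Assumptions 2.3 and 2.4 hold. For $h,h'\in\{u,\Sigma^{-1}u\}$, let $r_h=\sum_B(h^\top\delta_B)\delta_B-2\Sigma h$. Then*
$$\hat{\mathbb E}_{+-}\sum_B(h^\top\delta_B)^4=o_P(1/\kappa),\qquad\big\|\hat{\mathbb E}_{+-}r_hr_h^\top\big\|=o_P(1),$$
$$\hat{\mathbb E}_{+-}[Z_hZ_{h'}]=2\bar\rho\,h'^\top\Sigma h+o_P(1).$$

*Proof.* Assumption 2.1 gives $\|h\|\le C$ and $\|h\|_\infty\le C\|\mu\|_\infty/\sqrt\kappa$. So $\nu=\max_B\|h_B\|$ satisfies $b\nu^2=o(1/\kappa)$. Also, $\max_B\|\mu_B\|\to0$.

Condition on the labels. For a fixed pair with labels $(+,-)$, we have $\delta\sim N(2\mu,2\Sigma)$. Thus $\mathbb E(h^\top\delta_B)^4\le C\|h_B\|^4$, and the sum over $B$ is at most $C\nu^2$. Markov's inequality proves the first claim.

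For the second claim, fix $\mathcal P$ and write $r_h=\bar r+r_{ij}$, where
$$\bar r=\mathbb Er_h=2(\Sigma_{\mathcal P}-\Sigma)h+4\sum_B(h^\top\mu_B)\mu_B .$$
By Lemma D.2, $\mathbb E_{\mathcal P}\|\bar r\|^2\to0$. It remains to treat the centered part $r_{ij}$, whose covariance we denote by $\Omega$.

For a unit vector $v$, the variable $v^\top r_{ij}$ is the centered version of $\delta^\top E\delta$, where
$$E=\tfrac12\sum_B\big(h_Bv_B^\top+v_Bh_B^\top\big).$$
We have $\|E\|_F\le\nu$ and $\|E\mu\|\le\nu\max_B\|\mu_B\|$. The variance of this Gaussian quadratic form is at most $C(\|E\|_F^2+\|E\mu\|^2)$, so $\|\Omega\|\le C\nu^2$. Minkowski's inequality gives
$$\mathbb E\|r_{ij}\|^4\le16\,\mathbb E\Big(\sum_B(h^\top\delta_B)^2\|\delta_B\|^2\Big)^2\le C\Big(\sum_Bb\|h_B\|^2\Big)^2\le Cb^2.$$
In particular, $\operatorname{Tr}\Omega\le Cb$.

Vectors $r_{ij}$ from disjoint pairs are independent. Two uniformly chosen $(+,-)$ pairs overlap with probability at most $6/n$. Averaging over such pairs,
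$$\mathbb E\big\|\operatorname{avg}_{ij}r_{ij}r_{ij}^\top\big\|_F^2=\operatorname{avg}_{ij,i'j'}\mathbb E(r_{ij}^\top r_{i'j'})^2\le\operatorname{Tr}(\Omega^2)+\frac{Cb^2}n\le Cb\nu^2+\frac{Cb^2}n .$$
This tends to zero uniformly in $\mathcal P$. Averaging over $\mathcal P$ and applying Markov's inequality proves the second claim.

Finally, (5) gives $\hat{\mathbb E}_{+-}[Z_hZ_{h'}]=\bar\rho\,h'^\top(2\Sigma h+\hat{\mathbb E}_{+-}r_h)$. The second claim shows that $h'^\top\hat{\mathbb E}_{+-}r_h=o_P(1)$. ∎

The last lemma is the regularization of Lasry and Lions (1986). Its constants do not depend on the dimension, which is why the widths in Theorem 5.1 are unrestricted.

**Lemma D.5.** *Let $\Psi:\mathbb R^k\to\mathbb R$ be $K$-Lipschitz and let $\vartheta>0$. There is a $K$-Lipschitz function $\Psi_\vartheta$ with $|\Psi_\vartheta-\Psi|\le K^2\vartheta$ whose gradient is $(1/\vartheta)$-Lipschitz.*

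*Proof.* Define
$$\Psi^-(z)=\inf_v\Big\{\Psi(v)+\frac{\|z-v\|^2}{4\vartheta}\Big\},\qquad\Psi_\vartheta(x)=\sup_z\Big\{\Psi^-(z)-\frac{\|x-z\|^2}{2\vartheta}\Big\}.$$
Both operations preserve the Lipschitz bound. Moreover, $0\le\Psi-\Psi^-\le K^2\vartheta$ and $0\le\Psi_\vartheta-\Psi^-\le K^2\vartheta/2$.

The function $\Psi_\vartheta(x)+\|x\|^2/(2\vartheta)$ is a supremum of affine functions, so it is convex. On the other hand,
$$\Psi_\vartheta(x)-\frac{\|x\|^2}{2\vartheta}=\sup_z\Big\{\Big(\Psi^-(z)-\frac{\|z\|^2}{4\vartheta}\Big)-\frac{\|z-2x\|^2}{4\vartheta}\Big\}.$$
The expression in braces is jointly concave in $(x,z)$, so the supremum is concave in $x$. These two properties imply that $\Psi_\vartheta$ is differentiable with a $(1/\vartheta)$-Lipschitz gradient. ∎
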